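# On the Worst-Case User-Level Privacy Loss for Fixed Simultaneous Estimation Error over Disjoint Subsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the release, under pure user-level differential privacy, of the sample means and variances of $G$ disjoint subsets ("grids") of a dataset. Samples lie in $[0,1]$, and the array of numbers of contributions is public. Each user occupies at most $K$ grids and holds at most a fraction $1/n$ of any grid. We require the expected *largest* error across the grids to be at most $\alpha\le 1/20$. For $n\alpha\ge\ln(eK)$, we show that the least privacy loss over all mechanisms, on the worst such array, is

$$\Theta\!\left(\frac1{n\alpha}\left[K+\ln G+\ln\frac1\alpha\cdot\ln\!\left(1+\frac{K\ln(eG/K)}{\ln(1/\alpha)}\right)\right]\right).$$

The upper bound holds for every such array, and is attained by letting the noise decide which users to suppress. The last term of the lower bound comes from an explicit hierarchy of overlapping routes. On regular arrays with $n\alpha\ge1$, mechanisms that treat the grids independently, including those of Rameshwar and Tandon, need a loss of at least $K\ln(G/2)/(5n\alpha)$. For fixed $\alpha$, the best of them can therefore be improved by a factor of order $\min\{K,\ln G\}$ on these arrays, and no more.

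**Index Terms:** Differential privacy, minimax error, composition, converse bounds

## I. Introduction

Differential privacy (DP) [1] limits how much the data of one individual can affect a published statistic. In traffic and other spatial datasets, an individual contributes many samples in several areas of a city, and *user-level* DP protects all of them together.

Rameshwar and Tandon [2] considered the release of the mean and variance of each of $G$ such areas, or grids. They assumed that the *occupancy array*, which lists how many samples each user has in each grid, is public. If each grid is released with Laplace noise and budget $\epsilon_0$, and each user occupies at most $K$ grids, the overall privacy loss is $K\epsilon_0$. Their algorithm Clip-User lowers $K$ by suppressing contributions, without raising the largest of the per-grid errors.

That error guarantee concerns one grid at a time. A client who reads the whole map, say to find the most congested area, is exposed to the largest *realized* error. With independent Laplace noise, this can be larger by a factor of about $\ln G$. If every grid has $n$ users, keeping all the errors below $\alpha$ then costs a privacy loss of about $K\ln G/(n\alpha)$.

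Two extreme arrays are well understood. When $K=1$, a packing argument shows that the factor $\ln G$ is necessary. When every user occupies every grid, Steinke and Ullman [3] removed it by correlating the noise. The arrays of [2] lie in between, with short, public routes that overlap arbitrarily. This paper determines how far the privacy loss can be lowered for such arrays.

### A. Comparison with related work and contributions

The work [2] proves no converse, and its sequel [4] optimizes clipping in a single grid. Norm-based mechanisms [3], [5] add noise whose law does not depend on the data. We show in Section VI that, on some arrays, all such mechanisms need a loss of order at least $K\ln(G/K)/(n\alpha)$. The works [6], [7] avoid the union bound over queries under *approximate* DP, when a user may affect every query. Fitzsimons [8] obtained the square-root rate for general query release under pure DP. That bound concerns averages over the whole population, so applying it to grid means introduces a factor $G/K$.

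Our contributions, all for $\alpha\le1/20$, are as follows.

1. We give a mechanism that attains the bound displayed in the abstract on every array with parameters $G,K,n$.
2. For $n\alpha\ge\ln(eK)$, we construct an array on which no mechanism does better, up to an absolute constant.
3. We study *regular* arrays, in which each grid has $n$ users with one sample each and each user occupies $K$ grids. Suppose that $\ln G+\ln(1/\alpha)\ln K=o(K)$ and $n\alpha\to\infty$. Then, on every regular array, the optimal loss for the means lies asymptotically between $(\ln2)/2$ and $1/2$ times $K/(n\alpha)$. The upper value is half of what Laplace noise spends to reach error $\alpha$ in each grid separately.
4. We prove lower bounds for independent per-grid mechanisms and for data-independent noise. Neither class attains the optimal order in general.

Our converses concern the simultaneous error. They make no claim about the per-grid metric of [2].

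Several ingredients come from earlier work. Our mechanism is an exponential mechanism [9] that maximizes a likelihood over nearby datasets, at a price for the distance. This envelope idea appears in [8], [10], [11], and convex relaxations of related scores appear in [12]. Noise densities with steep walls were used in [6], and the correction of a few large errors in a second stage was used in [3]. Our integration by parts is the identity behind the Stein kernels of [13]. The converse uses packing [5] and a version of the averaging argument of [14].

Two steps are, to our knowledge, new. The first is a concentration bound that holds under the envelope distribution itself, for every choice of prices. It controls each grid without a bound on the total mass added by the envelope. The second is a converse in which the costs of routes of different lengths add up.

### B. Organization of material

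Section II formulates the problem and states the main theorems. Section III describes the mechanism, and Section IV derives the upper bounds. Section V proves the converses, and Section VI treats the two restricted classes of mechanisms. Section VII concludes. The appendices contain the proofs of the helper lemmas.

## II. Preliminaries

### A. Notation

We write $[G]=\{1,\dots,G\}$ and $t_+=\max\{t,0\}$. The indicator vector of $T\subseteq[G]$ is $\mathbf 1_T$. The symbol $\preceq$ denotes the positive semidefinite order.

### B. Problem Formulation

User $\ell$, from a finite set $\mathcal L$, contributes $m_{g,\ell}\ge0$ samples to grid $g\in[G]$. No grid is empty, and the array $\mathsf A=(m_{g,\ell})$ is fixed and public. Samples are scaled to lie in $[0,1]$.

The *share* of user $\ell$ in grid $g$ is $a_{g,\ell}=m_{g,\ell}/\sum_{\ell'}m_{g,\ell'}$. Let $x_{g,\ell}\in[0,1]$ be the average of that user's samples in the grid, or $0$ if there are none. The sample mean of grid $g$ in a dataset $\mathcal D$ is

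$$\mu_g(\mathcal D)=\mu_g(x)=\sum_\ell a_{g,\ell}\,x_{g,\ell}.$$

For integers $1\le K\le G$ and $n\ge1$, let $\mathcal A(G,K,n)$ consist of the arrays in which every user occupies at most $K$ grids and every share is at most $1/n$. Such arrays satisfy

$$\sum_\ell a_{g,\ell}=1,\qquad a_{g,\ell}\le\frac1n,\qquad\sum_g a_{g,\ell}\le\frac Kn.\tag{1}$$

Our upper bounds use only (1). An array in $\mathcal A(G,K,n)$ is *uniform* if its entries are $0$ or $1$ and every grid has exactly $n$ users. It is *regular* if, in addition, every user occupies exactly $K$ grids. A regular array has $Gn/K$ users.

### C. User-Level Differential Privacy

A mechanism $M$ is *$\epsilon$-DP* if

$$\Pr[M(\mathcal D)\in F]\le e^\epsilon\Pr[M(\mathcal D')\in F]$$

for all measurable $F$ and all datasets $\mathcal D,\mathcal D'$ with array $\mathsf A$ that differ only in one user's sample values. If the datasets differ in $t$ users, the same holds with $e^{t\epsilon}$. Privacy losses add under adaptive composition.

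### D. The Error Metric and the Main Results

The *simultaneous error* of $M$ is $\sup_{\mathcal D}\mathbb E\|M(\mathcal D)-\mu(\mathcal D)\|_\infty$. Let $\epsilon^\star(\mathsf A,\alpha)$ be the infimum of the privacy losses of all mechanisms with simultaneous error at most $\alpha$. Throughout, $0<\alpha\le1/20$, and

$$\Lambda=\ln\frac1\alpha,\qquad S=\ln\frac{eG}K,\qquad J=\ln\Big(1+\frac{KS}\Lambda\Big),\qquad\Phi=K+\ln G+\Lambda J .$$

**Theorem II.1.** *There are absolute constants $C_1,C_2>0$ such that the following hold.*

*(a) Every $\mathsf A\in\mathcal A(G,K,n)$ has $\epsilon^\star(\mathsf A,\alpha)\le C_2\Phi/(n\alpha)$.*

*(b) If $n\alpha\ge\ln(eK)$, some uniform $\mathsf A\in\mathcal A(G,K,n)$ has $\epsilon^\star(\mathsf A,\alpha)\ge C_1\Phi/(n\alpha)$.*

The condition in (b) holds whenever $\Phi/(n\alpha)\le1$, since $\Phi\ge K\ge\ln(eK)$.

We always have $\Lambda J\le\Lambda\ln K+S$. If $G\ge K/\alpha$, then also $J\ge\ln K$, and so

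$$\Phi=\Theta\big(K+\ln G+\ln(1/\alpha)\ln K\big).$$

For fixed $\alpha$, we have $\Phi=O(K+\ln G)$. Part (a) of the next theorem shows that the upper bound is then tight on *every* regular array with $n\alpha\ge1$.

**Theorem II.2.**

*(a) If $\mathsf A$ is regular and $n\alpha\ge1$, then $\epsilon^\star(\mathsf A,\alpha)\ge(K+\ln G)/(80n\alpha)$.*

*(b) Consider a sequence of parameters with $K\to\infty$ and $\ln G+\Lambda\ln K=o(K)$. Uniformly over $\mathsf A\in\mathcal A(G,K,n)$,*

$$\epsilon^\star(\mathsf A,\alpha)\le\Big(\frac12+o(1)\Big)\frac K{n\alpha}.$$

*If also $n\alpha\to\infty$, then, uniformly over regular $\mathsf A$,*

$$\epsilon^\star(\mathsf A,\alpha)\ge\Big(\frac{\ln2}2-o(1)\Big)\frac K{n\alpha}.$$

Releasing the sample variances $\mathsf{Var}_g$ as well changes only the constants in Theorem II.1.

**Corollary II.1.** *Theorem II.1 also holds for the joint release of means and variances, with error*

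$$\sup_{\mathcal D}\mathbb E\max_g\big(|\hat\mu_g-\mu_g|+|\widehat{\mathsf{Var}}_g-\mathsf{Var}_g|\big).$$

*Proof.* The lower bound is immediate. For the upper bound, give each grid a twin that holds its squared samples. The new array lies in $\mathcal A(2G,2K,n)$. Release its $2G$ means with simultaneous error $\alpha/4$, and project each estimate onto $[0,1]$. Estimate each variance by the twin's estimate minus $\hat\mu_g^2$. Its error is at most three times the largest error in the $2G$ means. The change of parameters multiplies $\Phi$ by at most an absolute constant. ∎

## III. A Mechanism for Releasing DP Estimates

Fix an array satisfying (1). The mechanism of this section, Soft-Clip, suppresses a user only at those outputs where the privacy loss of that user would otherwise be large.

### A. Soft-Clip

The parameters are $R,b,\gamma,\rho>0$ and $\delta,\eta\in(0,1)$. Put

$$\theta=\delta\gamma,\qquad\beta=\frac{b+1/R}{2(1-\delta)},\qquad p=\frac1n\Big(K\beta+\frac{\ln(1/\eta)}\theta+\rho\Big).$$

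For $y\in\mathbb R$, define

$$r(y)=\sqrt{b^2+y^2},\qquad\zeta(y)=\frac{Ry}{r(y)}+\gamma\operatorname{arsinh}\frac yb .$$

Then $\zeta'=Rb^2/r^3+\gamma/r>0$, so $\zeta$ is a smooth, odd, increasing bijection of $\mathbb R$. Let

$$\varphi(u)=\int_0^u\zeta^{-1}(t)\,dt,\qquad\phi(u_1,\dots,u_G)=\sum_g\varphi(u_g).$$

The function $\varphi$ is even, strictly convex and of superlinear growth. It satisfies $\varphi''=\tau\circ\varphi'$, where

$$\tau=\frac1{\zeta'}\le\min\Big\{\frac{r^3}{Rb^2},\ \frac r\gamma\Big\}.\tag{2}$$

For small $b$ and $\gamma$, the function $e^{-\varphi}$ is close to the indicator of $[-R,R]$.

The changes to the vector of means that user $\ell$ can make form the box

$$B_\ell(x)=\Big\{\big(a_{g,\ell}(x'_g-x_{g,\ell})\big)_{g\in[G]}:\ x'\in[0,1]^G\Big\},$$

which contains $0$. For a vector of *prices* $c\in[0,\infty]^{\mathcal L}$ and $z\in\mathbb R^G$, let

$$V_{x,c}(z)=\min\Big\{\phi\Big(z-\sum_\ell v_\ell\Big)+\sum_\ell c_\ell\lambda_\ell:\ \lambda_\ell\in[0,1],\ v_\ell\in\lambda_\ell B_\ell(x)\Big\}.\tag{3}$$

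In (3), a fraction $\lambda_\ell$ of user $\ell$ is suppressed and refilled with arbitrary values, at cost $c_\ell\lambda_\ell$. An infinite price forces $\lambda_\ell=0$ and contributes nothing to the sum.

Let $N_{x,c}=\int e^{-V_{x,c}}$. This is finite, because $\|\sum_\ell v_\ell\|_\infty\le1$. Let $P_{x,c}$ be the law with density $e^{-V_{x,c}}/N_{x,c}$.

**Soft-Clip** sets every price equal to $p$, draws $Z\sim P_{x,c}$, and releases $\mu(x)+Z$.

**Proposition III.1.** *Soft-Clip is $\epsilon$-DP, where*

$$n\epsilon=K\beta+\frac{\ln(e/\eta)}\theta+\rho.\tag{4}$$

*For every dataset, every grid $g$ and every $s\ge0$, we have $\Pr[|Z_g|>\omega(s)]\le2e^{-s}$, where*

$$\omega(s)=R+\gamma\ln\Big(1+\frac{4\beta}b+\frac{4s}{\theta b}\Big)+\eta+\frac s\rho.\tag{5}$$

*Moreover, $\mathbb E\|Z\|_\infty\le\omega(\ln(2eG))$.*

The tail rate $\rho$ enters (4) only once. Independent Laplace noise with the same tail rate would cost $K\rho/n$. This is the source of the improvement.

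### B. Analysis of Soft-Clip

The proof of Proposition III.1 rests on three lemmas, which are proved in Appendices A–C. Each holds for every $x$ and for arbitrary prices. Let

$$h_\ell(y)=\max_{v\in B_\ell(x)}\langle y,v\rangle=\frac12\sum_g a_{g,\ell}\big(|y_g|+(1-2x_{g,\ell})y_g\big).$$

**Lemma III.1.** *Let $V=V_{x,c}$.*

*(a) All minimizers in (3) have the same residual $u(z)=z-\sum_\ell v_\ell$. Each satisfies $|z_g-u_g(z)|\le\sum_\ell a_{g,\ell}\lambda_\ell\le1$.*

*(b) $V$ is convex and differentiable. Its gradient $y(z)=\nabla\phi(u(z))$ is locally Lipschitz, and almost everywhere*

$$0\preceq\nabla^2V(z)\preceq\operatorname{diag}\big(\tau(y_g(z))\big)_{g\in[G]}.$$

*(c) Every minimizer has $\lambda_\ell=0$ unless $h_\ell(y(z))\ge c_\ell$.*

The coordinates of $Z$ are dependent, in a way governed by the array, the data and the prices. The next lemma shows that part (b) alone implies concentration.

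**Lemma III.2.** *For $w\in[0,1]^G$ and $\xi\in[-1,1]^G$, let $W(y)=\frac12\sum_g w_g\big(r(y_g)+\xi_gy_g\big)$. If $Z\sim P_{x,c}$, then*

$$\mathbb E\exp\Big(\theta\big(W(y(Z))-\beta\|w\|_1\big)\Big)\le1.$$

Take $w_g=na_{g,\ell}$ and $\xi_g=1-2x_{g,\ell}$. Then $nh_\ell\le W$, and $\|w\|_1\le K$ by (1). Markov's inequality gives

$$P_{x,c}\big[h_\ell(y(Z))\ge t\big]\le Q(t):=e^{-\theta(nt-K\beta)}.\tag{6}$$

Since (6) holds at all prices, it controls how the normalizing constant responds to a change of prices.

**Lemma III.3.** *If $c'$ is finite and $c'\le c$ coordinatewise, then*

$$0\le\ln\frac{N_{x,c'}}{N_{x,c}}\le\sum_\ell\int_{c'_\ell}^{c_\ell}Q(t)\,dt.$$

*Proof of Proposition III.1.* Let $c=(p,\dots,p)$.

*Privacy.* Let $x$ and $\tilde x$ differ only in user $\ell$, and fix an output $o$. Take a minimizer for $V_{x,c}(o-\mu(x))$. Since $v_\ell\in\lambda_\ell B_\ell(x)\subseteq B_\ell(x)$, the vector $\tilde v_\ell=v_\ell+\mu(x)-\mu(\tilde x)$ lies in $B_\ell(\tilde x)$. Replacing $(\lambda_\ell,v_\ell)$ by $(1,\tilde v_\ell)$ gives a feasible point for $\tilde x$ with the same residual. Hence

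$$V_{\tilde x,c}(o-\mu(\tilde x))\le V_{x,c}(o-\mu(x))+p .$$

The ratio of the output densities under $x$ and $\tilde x$ is therefore at most $e^pN_{\tilde x,c}/N_{x,c}$.

Let $N^\circ$ be the normalizing constant when the price of user $\ell$ is raised to $\infty$. It is the same for $x$ and $\tilde x$, since (3) then does not involve that user's data. By Lemma III.3,

$$N_{x,c}\ge N^\circ,\qquad\ln\frac{N_{\tilde x,c}}{N^\circ}\le\int_p^\infty Q(t)\,dt=\frac{Q(p)}{n\theta}\le\frac1{n\theta}.$$

The privacy loss is thus at most $p+1/(n\theta)$, which gives (4).

*Error due to suppression.* Fix $g$, and lower the prices to $c'_\ell=p-\rho a_{g,\ell}\ge p-\rho/n>0$. Evaluating the objective for $c'$ at a minimizer for $c$, and using Lemma III.1(a), gives

$$V_{x,c'}(z)\le V_{x,c}(z)-\rho\,|z_g-u_g(z)|.$$

Since $Q$ is decreasing and $Q(p-\rho/n)=\eta$, Lemma III.3 yields

$$\mathbb E\,e^{\rho|Z_g-u_g(Z)|}\le\frac{N_{x,c'}}{N_{x,c}}\le\exp\Big(\sum_\ell\rho a_{g,\ell}\,\eta\Big)=e^{\rho\eta}.$$

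Thus $|Z_g-u_g(Z)|\le\eta+s/\rho$, except with probability at most $e^{-s}$.

*Error due to the residual.* Apply Lemma III.2 with $w=\mathbf 1_{\{g\}}$ and $\xi=0$. It shows that $|y_g(Z)|\le2\beta+2s/\theta$, except with probability at most $e^{-s}$. Also,

$$|u_g|=\zeta(|y_g|)\le R+\gamma\ln(1+2|y_g|/b).$$

Adding the two errors proves the tail bound.

Finally, a union bound gives $\Pr[\|Z\|_\infty>\omega(\ln(2G)+t)]\le e^{-t}$ for $t\ge0$. So $\|Z\|_\infty$ is stochastically dominated by $\omega(\ln(2G)+E)$, where $E$ is a standard exponential variable. Since $\omega$ is concave, Jensen's inequality gives the last claim. ∎

## IV. Achievable Privacy Loss for Fixed Error

### A. The Leading Constant

*Proof of the upper bound in Theorem II.2(b).* Fix $\delta\in(0,1/4)$, put $s_0=\ln(2eG)$, and choose

$$R=(1-3\delta)\alpha,\qquad b=\frac\delta\alpha,\qquad\gamma=\frac{\delta\alpha}{2\ln K},\qquad\eta=\delta\alpha,\qquad\rho=\frac{s_0}{\delta\alpha}.$$

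At $s=s_0$, the argument of the logarithm in (5) is $O_\delta(s_0\ln K)$. This is eventually at most $K^2$, and then $\omega(s_0)\le\alpha$. By (4),

$$n\alpha\epsilon=K\,\frac{\delta+(1-3\delta)^{-1}}{2(1-\delta)}+O_\delta(\Lambda\ln K+\ln G).$$

The last term is $o(K)$. Let $\delta\downarrow0$. ∎

### B. Correcting the Largest Errors

To obtain $S=\ln(eG/K)$ in place of $\ln G$ inside the logarithm, we correct the largest errors in a second stage.

**Lemma IV.1.** *Let $M$ be $\epsilon$-DP and let $t>0$. Suppose that $\Pr[|M_g-\mu_g|>vt]\le2e^{-Sv}$ for all datasets, all $g$ and all $v\ge1$. Then some mechanism has simultaneous error at most $5t$ and privacy loss at most $\epsilon+2K/(nt)$.*

*Proof.* Let $\pi$ be the law on $\mathbb Z^G$ proportional to $e^{-S\|j\|_1}$. Since $e^S-1\ge G/K$, its normalizing constant is

$$\Big(1+\frac2{e^S-1}\Big)^G\le e^{2K}.$$

Given $Y=M(\mathcal D)$, put $d(j)=\|Y+tj-\mu\|_\infty$. Draw $j$ from the law $\nu$ proportional to $\pi(j)e^{-Kd(j)/t}$, and release $Y+tj$. For fixed $Y$, one user changes $d(j)$ by at most $1/n$. This step therefore costs at most $2K/(nt)$.

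Nonnegativity of the relative entropy of $\nu$ with respect to $\pi$ gives, for any $j^*$,

$$\frac Kt\,\mathbb E_\nu d\le-\ln\mathbb E_\pi e^{-Kd/t}\le\frac Kt\,d(j^*)+S\|j^*\|_1+2K.$$

Let $j^*_g$ have the sign of $\mu_g-Y_g$ and magnitude $\lfloor(|Y_g-\mu_g|/t-1)_+\rfloor$. Then $d(j^*)\le2t$, and

$$S\,\mathbb E\|j^*\|_1\le SG\int_1^\infty2e^{-Sv}\,dv=\frac{2K}e\le K.$$

Averaging over $Y$ bounds the error by $5t$. ∎

*Proof of Theorem II.1(a).* It suffices to reach error $40\alpha$ with loss $O(\Phi/(n\alpha))$. Indeed, replacing $\alpha$ by $\alpha/40$ multiplies $\Lambda$, and hence $\Phi$, by at most $3$.

*Case 1: $KS\le\Lambda$.* Add independent Laplace noise of scale $\alpha/S$ to the means. By (1), the loss is at most $KS/(n\alpha)$. In this case $KS\le\Lambda J/\ln2$. Lemma IV.1 applies with $t=\alpha$.

*Case 2: $KS>\Lambda$.* Here $J\ge\ln2$. Run Soft-Clip with

$$R=\eta=\alpha,\qquad\delta=\frac12,\qquad\gamma=\frac\alpha J,\qquad b=\frac{1+\Lambda J/K}\alpha,\qquad\rho=\frac S\alpha .$$

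Then $\beta=b+1/\alpha\le2b$ and $\theta b\ge\Lambda/(2K)$. By (4) and (5),

$$n\alpha\epsilon=2K+\Lambda J+2J(1+\Lambda)+S=O(\Phi),$$

$$\omega(S)\le3\alpha+\frac\alpha J\ln\Big(9+\frac{8KS}\Lambda\Big)\le3\alpha+\frac\alpha J(\ln9+J)\le8\alpha .$$

Since $\omega$ is concave and nonnegative, $\omega(vS)\le8v\alpha$ for $v\ge1$. Lemma IV.1 applies with $t=8\alpha$.

In both cases the correction adds $O(K/(n\alpha))$ to the loss. ∎

## V. Converse Bounds for Arbitrary Mechanisms

In this section, $M$ is any $\epsilon$-DP mechanism with simultaneous error at most $\alpha$, and $n\alpha\ge1$.

### A. The Terms $K$ and $\ln G$

These two terms follow from standard packing arguments.

**Lemma V.1.**

*(a) Let $\kappa>1$. If the users in $\mathcal L'\subseteq\mathcal L$ together hold a share greater than $2\kappa\alpha$ in each of $m$ grids, then $\epsilon|\mathcal L'|\ge m\ln2+\ln(1-1/\kappa)$.*

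*(b) On a uniform array, $\epsilon\ge\ln(3G)/(9n\alpha)$.*

*Proof.* (a) For each subset of the $m$ grids, let the users in $\mathcal L'$ report $1$ there, and let all other samples be $0$. The closed $\ell_\infty$-balls of radius $\kappa\alpha$ around the $2^m$ vectors of means are disjoint. By Markov's inequality, each has probability at least $1-1/\kappa$ under its own dataset. It therefore has probability at least $e^{-\epsilon|\mathcal L'|}(1-1/\kappa)$ under the all-zero dataset. These probabilities sum to at most $1$.

(b) Let $t=\lfloor8n\alpha\rfloor+1\le9n\alpha\le n$. For each $g$, form a dataset in which $t$ users report $1$ in grid $g$ and all other samples are $0$. The balls of radius $4\alpha$ around these $G$ vectors of means and around $0$ are disjoint. Under the all-zero dataset, the ball around $0$ has probability at least $3/4$. Hence $\frac34Ge^{-\epsilon t}\le\frac14$. ∎

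*Proof of the lower bounds in Theorem II.2.* Place each user in $\mathcal L'$ independently with probability $q$. Then $\mathbb E|\mathcal L'|=qGn/K$. Taking expectations in Lemma V.1(a) gives

$$\frac{\epsilon qGn}K\ge G\ln2\cdot\Pr[\mathrm{Bin}(n,q)>2\kappa n\alpha]+\ln(1-1/\kappa).\tag{7}$$

For part (a), take $\kappa=4$ and $q=20\alpha$. By Chebyshev's inequality, the probability in (7) is at least $1-20/144$. The right side is then at least $0.3G$, so $K\le67n\alpha\epsilon$. Lemma V.1(b) gives $\ln G\le9n\alpha\epsilon$. Adding the two bounds proves (a).

For part (b), fix $\kappa\in(1,2)$ and take $q=2\kappa^2\alpha$. The probability in (7) tends to $1$, because $n\alpha\to\infty$. Since $G\ge K\to\infty$, we obtain $n\alpha\epsilon\ge(1-o(1))K\ln2/(2\kappa^2)$. Let $\kappa\downarrow1$. ∎

### B. A Hierarchy of Routes

For the term $\Lambda J$, we divide the city into nested districts. Some users visit many grids of a small district, and others visit a few grids of a large one. Each kind of user forces some of the already large errors to be larger still.

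**Proposition V.1.** *Let $n\alpha\ge\ln(eK)$, and let $H\le\Lambda/8$ be a power of two. Suppose that the interval*

$$\big[\max\{16,\,8H/S\},\ \min\{K,H\}\big]\tag{8}$$

*contains $I\ge1$ powers of two. Then some uniform $\mathsf A\in\mathcal A(G,K,n)$ has*

$$\epsilon^\star(\mathsf A,\alpha)\ge\frac{HI}{32\,n\alpha}.$$

*Proof.* **Step 1: The array.** Let $k_1>\dots>k_I$ be the powers of two in (8), and let $\sigma_i=H/k_i$. The $\sigma_i$ are positive integers that double at each step, and $\sigma_I\le S/8$. In particular, $S\ge8$. Put $k_0=d_0=1$ and, for $i\in[I]$,

$$d_i=k_i\,8^{\sigma_1+\dots+\sigma_i}\le k_i\,64^{\sigma_i}.$$

Each $d_{i-1}$ divides $d_i$, with quotient at least $2$. Also, $d_I\le K\cdot64^{S/8}\le Ke^{S-1}=G$.

Take $d_I$ of the grids as the single district of level $I$. Recursively split each district of level $i$ into districts of level $i-1$, each of size $d_{i-1}$. For $i\ge1$, every $k_i$-element subset of a district of level $i$ is called a *route* of that district.

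Since $k_I\ge16$, the number of districts of positive level is at most

$$2d_I/d_1\le64^{\sigma_I}\le2^{H/2}.\tag{9}$$

A district of level $i$ has $\binom{d_i}{k_i}\le(e\cdot64^{\sigma_i})^{k_i}\le2^{8H}$ routes. There are thus at most $2^{9H}$ routes in all.

Let $w=\lceil9n\alpha/I\rceil\le10n\alpha$. Since $I\le\log_2K\le2n\alpha$, we also have $w\le11n\alpha/I$. For each route, create $10Hw$ users who have one sample in each grid of the route. The total number of these users is at most

$$2^{9H}\cdot100H\,n\alpha\le2^{11H}n\alpha\le e^{8H}n\alpha\le n.$$

Add single-grid users until each of the $G$ grids has exactly $n$ users. The result is a uniform array in $\mathcal A(G,K,n)$.

**Step 2: An error vector that can be shifted along routes.** Assign to the routes $T$ independent random variables $X_T$ with $\Pr[X_T=j]=2^{-j-1}$ for $j\ge0$. In the dataset $\mathcal D(X)$, the first $w\min\{X_T,10H\}$ users of route $T$ report $1$ in all their grids. All other samples are $0$. Define

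$$Z=w\sum_TX_T\mathbf 1_T-n\,M(\mathcal D(X)).$$

Some $X_T$ exceeds $10H$ with probability at most $2^{9H}2^{-10H-1}\le1/8$. If none does, then $Z=n(\mu-M)$. By Markov's inequality,

$$\Pr\big[\|Z\|_\infty\le4n\alpha\big]\ge\tfrac58.\tag{10}$$

Raising $X_T$ by one halves the probability of $X$ and changes the data of at most $w$ users. For a fixed output of $M$, it adds $w\mathbf 1_T$ to $Z$. Summing over the values of $X$ gives, for every measurable $F$ and every route $T$,

$$\Pr[Z\in F]\le2e^{\epsilon w}\Pr[Z\in F+w\mathbf 1_T].\tag{11}$$

**Step 3: One district.** Define thresholds $t_i=-4n\alpha+iw$. For a district $\Delta$ of level $i\ge1$, let $E_\Delta$ be the set of vectors $z$ such that

- at least $k_i8^{\sigma_i}$ grids of $\Delta$ have $z_g\ge t_{i-1}$, and
- fewer than $k_i$ grids of $\Delta$ have $z_g\ge t_i$.

For each route $T$ of $\Delta$, let $F_T=\{z\in E_\Delta:\ z_g\ge t_{i-1}\text{ for all }g\in T\}$. Every point of $E_\Delta$ lies in at least $\binom{k_i8^{\sigma_i}}{k_i}\ge8^H$ of the sets $F_T$.

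At a point of $F_T+w\mathbf 1_T$, at most $2k_i-1$ grids of $\Delta$ reach $t_i$, and they include all of $T$. So every point lies in at most $\binom{2k_i-1}{k_i}\le4^{k_i-1}\le4^{H-1}$ of the shifted sets. Summing (11) over the routes of $\Delta$ gives

$$8^H\Pr[Z\in E_\Delta]\le2e^{\epsilon w}4^{H-1},\qquad\text{that is,}\qquad\Pr[Z\in E_\Delta]\le\tfrac12e^{\epsilon w}2^{-H}.\tag{12}$$

**Step 4: All levels together.** Call a district of level $i$ *high* if at least $k_i$ of its grids have $Z_g\ge t_i$. Suppose that $\|Z\|_\infty\le4n\alpha$. Then every district of level $0$ is high. The top district is not, because $t_I\ge5n\alpha$.

Hence some district $\Delta$, of level $i\ge1$, is not high although all its subdistricts of level $i-1$ are. These subdistricts supply at least $k_{i-1}d_i/d_{i-1}=k_i8^{\sigma_i}$ grids with $Z_g\ge t_{i-1}$. Thus $Z\in E_\Delta$. By (9), (10) and (12),

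$$\tfrac58\le2^{H/2}\cdot\tfrac12e^{\epsilon w}2^{-H}.$$

It follows that

$$\epsilon\ge\frac{H\ln2}{2w}\ge\frac{HI\ln2}{22\,n\alpha}\ge\frac{HI}{32\,n\alpha}.\qquad\blacksquare$$

The next lemma, proved in Appendix D, chooses $H$.

**Lemma V.2.** *Either $\Lambda J\le2^{12}(K+S)$, or there is a power of two $H\le\Lambda/8$ such that (8) contains $I\ge1$ powers of two and $\Lambda J\le2^{10}HI+K+S$.*

*Proof of Theorem II.1(b).* First take the uniform array in which $n$ users occupy the first $K$ grids and every other user occupies one grid. Apply Lemma V.1(a) with $\kappa=4$ to $\lfloor8n\alpha\rfloor+1$ of those $n$ users. This gives

$$9n\alpha\epsilon\ge K\ln2-\ln(4/3)\ge K\ln(3/2).$$

Together with Lemma V.1(b), this shows that $n\alpha\epsilon^\star=\Omega(K+\ln G)$ on this array.

Recall that $S\le1+\ln G$. In the first case of Lemma V.2, we have $\Phi=O(K+\ln G)$, and we are done. In the second case, $\Phi=O(K+\ln G+HI)$. Then either the array above or the array of Proposition V.1 has $n\alpha\epsilon^\star=\Omega(\Phi)$. ∎

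*Remark.* The term $\Lambda J$ depends on how the routes overlap. Suppose that the grids split into blocks of size $K$, each occupied by its own $n$ users. In each block, add noise with density proportional to $e^{-n\epsilon\|z\|_\infty}$, as in [3]. The largest error in a block is a gamma variable of shape $K$ and scale $1/(n\epsilon)$, so a loss of $O((K+\ln G)/(n\alpha))$ suffices. For $K=\Theta(\ln G)$ and $\alpha=K/G$, the worst array with the same $G,K,n$ needs a loss that is larger by a factor of order $\ln\ln G$.

## VI. Comparison with Canonical Mechanisms

Call a mechanism *grid-by-grid* if its output for each grid depends only on the samples in that grid, with independent randomness across grids. The releases in [2], with or without Clip-User, have this form, because the suppression there is determined by the public array.

**Proposition VI.1.** *Let $n\alpha\ge1$, and let $M$ be $\epsilon$-DP with simultaneous error at most $\alpha$.*

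*(a) If $M$ is grid-by-grid and the array is regular, then $\epsilon\ge K\ln(G/2)/(5n\alpha)$.*

*(b) Suppose that the array is uniform and that every $K$-element set of grids is occupied by some user. Such arrays exist when $n\ge\binom{G-1}{K-1}$. If $M=\mu+Z$, where the law of $Z$ does not depend on the data, then $\epsilon\ge K\ln(G/K)/(9n\alpha)$.*

*Proof.* (a) Let $\epsilon_{g,\ell}$ be the exact privacy loss of the output $M_g$ with respect to user $\ell$. Neighbouring data and test events can be chosen separately in each grid. Hence $\sum_g\epsilon_{g,\ell}\le\epsilon$ for every $\ell$.

Let $\pi_g=\sup_{\mathcal D}\Pr[|M_g-\mu_g|>2\alpha]$. Choosing nearly worst-case data in every grid and using Markov's inequality gives $\prod_g(1-\pi_g)\ge1/2$. So $\pi_g\le1/2$ and $\sum_g\pi_g\le\ln2<1$.

Let $t=\lfloor4n\alpha\rfloor+1\le5n\alpha$, and take any set $\mathcal L'$ of $t$ users of grid $g$. Consider the event $|M_g-t/n|\le2\alpha$. It has probability at least $1/2$ when these users report $1$ and the others report $0$. It has probability at most $\pi_g$ when all report $0$. Thus $\sum_{\ell\in\mathcal L'}\epsilon_{g,\ell}\ge\ln(1/(2\pi_g))$.

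Average over $\mathcal L'$, sum over $g$, and use the convexity of $-\ln$:

$$\frac{Gn}K\,\epsilon\ge\sum_{g,\ell}\epsilon_{g,\ell}\ge\frac1{5\alpha}\sum_g\ln\frac1{2\pi_g}\ge\frac G{5\alpha}\ln\frac G2 .$$

(b) Privacy gives $\Pr[Z\in F+\mathbf 1_T/n]\ge e^{-\epsilon}\Pr[Z\in F]$ for every measurable $F$ and every $T$ of size $K$. Apply this $t=\lfloor8n\alpha\rfloor+1$ times, starting from $F=[-4\alpha,4\alpha]^G$. The cubes $F+t\mathbf 1_T/n$ are disjoint from each other and from $F$. Hence $\frac34\binom GKe^{-\epsilon t}\le\frac14$. Now use $\binom GK\ge(G/K)^K$ and $t\le9n\alpha$. ∎

Laplace noise attains the order in part (a). So, for fixed $\alpha$, on every regular array with $G\ge3$ and $n\alpha\ge1$, the best grid-by-grid loss exceeds the optimum by a factor of

$$\Theta\Big(\frac{K\ln G}{K+\ln G}\Big)=\Theta\big(\min\{K,\ln G\}\big).$$

## VII. Conclusion

For $\alpha\le1/20$ and $n\alpha\ge\ln(eK)$, we determined up to absolute constants the privacy loss needed to release all grid means and variances with simultaneous error $\alpha$, in the worst case over public occupancy arrays. The mechanism suppresses users as a function of the noise. The converse shows that routes of different lengths impose costs that add.

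Several questions remain open. The constants $(\ln2)/2$ and $1/2$ in Theorem II.2(b) do not match. We have not determined the optimum for $n\alpha<\ln(eK)$, or for each individual array. Soft-Clip also needs the data of all grids at once. Its density is log-concave and is evaluated, up to normalization, by a convex program, but we have not analysed the cost of sampling from it.

## Appendix A: Proof of Lemma III.1

(a) For a user with a finite price, the feasible pairs $(\lambda_\ell,v_\ell)$ form the convex hull of $(0,0)$ and $\{1\}\times B_\ell(x)$. The feasible set of (3) is therefore compact and convex, and the minimum is attained. Strict convexity of $\phi$ makes the residual unique. The stated bound follows from $|(v_\ell)_g|\le a_{g,\ell}\lambda_\ell$ and (1).

(b) The objective in (3) is jointly convex in $(z,\lambda,v)$, so $V$ is convex. Using a minimizer for $z$ as a feasible point for $z+z'$ gives

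$$V(z+z')\le V(z)+\phi(u(z)+z')-\phi(u(z))\qquad\text{for all }z'.\tag{13}$$

Thus a smooth function touches the convex function $V$ from above at $z$. It follows that $V$ is differentiable at $z$, with gradient $\nabla\phi(u(z))$.

By (a), $u$ is locally bounded. So (13) bounds $V(z+z')-V(z)-\langle\nabla V(z),z'\rangle$ by a constant times $\|z'\|_2^2$, locally uniformly in $z$ and $z'$. A convex function with this property has a locally Lipschitz gradient. By Rademacher's theorem, $\nabla^2V$ exists almost everywhere. At such points, comparing second-order terms in (13) gives

$$0\preceq\nabla^2V(z)\preceq\nabla^2\phi(u(z))=\operatorname{diag}\big(\tau(y_g(z))\big).$$

(c) Suppose that $\lambda_\ell>0$ in a minimizer. Multiplying $(\lambda_\ell,v_\ell)$ by $1-t$ preserves feasibility for $t\in[0,1]$. The derivative of the objective at $t=0$ is $\langle y(z),v_\ell\rangle-c_\ell\lambda_\ell$, and it must be nonnegative. Since $\langle y(z),v_\ell\rangle\le\lambda_\ell h_\ell(y(z))$, we get $h_\ell(y(z))\ge c_\ell$. ∎

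## Appendix B: Proof of Lemma III.2

Write $k=\|w\|_1$, $r_g=r(y_g)$ and $\tau_g=\tau(y_g)$. The function $W$ is smooth, convex and nonnegative, with

$$\partial_gW=\frac{w_g}2\Big(\frac{y_g}{r_g}+\xi_g\Big),\qquad\partial_g^2W=\frac{w_gb^2}{2r_g^3}.$$

Using $r_g\ge b$ and (2), we obtain

$$\langle y,\nabla W\rangle=W-\frac12\sum_g\frac{w_gb^2}{r_g}\ge W-\frac{kb}2,\qquad\sum_g\tau_g\,\partial_g^2W\le\frac k{2R}.\tag{14}$$

For $s,\xi\in[-1,1]$ we have $(s+\xi)^2\le2(1+s\xi)$. Together with $w_g^2\le w_g$ and (2), this gives

$$\sum_g\tau_g(\partial_gW)^2\le\sum_g\frac{r_g}\gamma\cdot\frac{w_g}2\Big(1+\frac{\xi_gy_g}{r_g}\Big)=\frac W\gamma.\tag{15}$$

For $\iota>0$, let $f(t)=e^{\theta t}/(1+\iota e^{\theta t})$. This function is bounded and satisfies $0\le f'\le\theta f$. Consider the vector field $\Xi(y)=f(W(y))\nabla W(y)$. Both $\Xi$ and its Jacobian

$$D\Xi=f'(W)\,\nabla W\,\nabla W^{\top}+f(W)\,\nabla^2W$$

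are bounded, and $D\Xi\succeq0$.

By Lemma III.1(a), $|y_g(z)|\le b\sinh((|z_g|+1)/\gamma)$. So $y(z)$ and $\tau(y_g(z))$ grow at most exponentially in $\|z\|_\infty$, whereas $V$ grows superlinearly. The locally Lipschitz field $\Xi(y(z))e^{-V(z)}$ and its divergence are therefore integrable, and the divergence integrates to zero. With $y=y(Z)$, this and Lemma III.1(b) give

$$\mathbb E\langle\Xi(y),y\rangle=\mathbb E\operatorname{tr}\big(D\Xi(y)\,\nabla^2V(Z)\big)\le\mathbb E\operatorname{tr}\big(D\Xi(y)\operatorname{diag}(\tau_g)\big).$$

Substituting (14) and (15), and using $f'/\gamma\le\delta f$, we obtain

$$\mathbb E\Big[\Big(W-\frac{kb}2\Big)f(W)\Big]\le\delta\,\mathbb E[Wf(W)]+\frac k{2R}\,\mathbb Ef(W).$$

By the definition of $\beta$, this says that $\mathbb E[(W-k\beta)f(W)]\le0$.

Let $\iota\downarrow0$. Use monotone convergence on $\{W>k\beta\}$ and bounded convergence on its complement. With $Y=\theta(W-k\beta)$, the result is $\mathbb E[Ye^Y]\le0$. Since $e^t\le1+te^t$ for all real $t$, we conclude that $\mathbb Ee^Y\le1$. ∎

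## Appendix C: Proof of Lemma III.3

The first inequality holds because $V_{x,c}$ is nondecreasing in $c$.

For the second, change one price at a time. Write $V_t$, $N_t$, $P_t$ and $y_t$ for the objects in which user $\ell$ has price $t$ and the other prices are fixed. Let $t<t'<\infty$. Using a minimizer for $t$ as a feasible point for $t'$, and applying Lemma III.1(c) and $\lambda_\ell\le1$, gives

$$V_{t'}(z)-V_t(z)\le(t'-t)\,\mathbf 1\{h_\ell(y_t(z))\ge t\}.$$

By Jensen's inequality and (6),

$$\ln\frac{N_t}{N_{t'}}=-\ln\mathbb E_{P_t}e^{-(V_{t'}-V_t)}\le\mathbb E_{P_t}[V_{t'}-V_t]\le(t'-t)\,Q(t).$$

If $c_\ell$ is finite, sum this over a partition of $[c'_\ell,c_\ell]$ and let the mesh tend to zero.

Suppose now that $c_\ell=\infty$. For fixed $z$, Lemma III.1(a) shows that $y_t(z)$ is bounded uniformly in $t$. By Lemma III.1(c), $V_t(z)=V_\infty(z)$ for all large $t$. Dominated convergence gives $N_t\to N_\infty$, so the bound passes to the limit. Summing over the users completes the proof. ∎

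## Appendix D: Proof of Lemma V.2

If $K\le2^{12}$ or $S\le2^{12}$, then $\Lambda J\le KS\le2^{12}(K+S)$. If $\Lambda\le2^{12}$, then, since $\Lambda\ge1$,

$$\Lambda J\le2^{12}\ln(1+KS)\le2^{12}(K+S).$$

We may therefore assume that $K,S,\Lambda>2^{12}$.

Let $H$ be the power of two with

$$\frac{\min\{\Lambda,KS\}}{64}<H\le\frac{\min\{\Lambda,KS\}}{32}.$$

The ratio of the right endpoint of (8) to its left endpoint is

$$\varrho=\min\Big\{\frac K{16},\ \frac H{16},\ \frac S8,\ \frac{KS}{8H}\Big\}\ge4.$$

Hence $I\ge\lfloor\log_2\varrho\rfloor\ge\max\{1,\frac12\ln\varrho\}$.

If $KS\le\Lambda$, then $\Lambda J\le KS\le64HI$, as required.

Otherwise, put $\chi=KS/\Lambda>1$. Now $\Lambda/64<H\le\Lambda/32$, so $\varrho\ge2^{-10}\min\{K,S,\Lambda,\chi\}$. We have

$$\chi=K\cdot\frac S\Lambda=S\cdot\frac K\Lambda=\Lambda\cdot\frac K\Lambda\cdot\frac S\Lambda.$$

Applying $\ln t\le t$ to the fractions in each factorization gives

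$$\ln\chi\le\ln\min\{K,S,\Lambda,\chi\}+\frac{K+S}\Lambda.$$

Since $\varrho\ge4$, it follows that

$$J\le\ln(2\chi)\le\ln\varrho+11\ln2+\frac{K+S}\Lambda\le7\ln\varrho+\frac{K+S}\Lambda\le14I+\frac{K+S}\Lambda.$$

Multiplying by $\Lambda$ and using $\Lambda<64H$ gives $\Lambda J\le2^{10}HI+K+S$. ∎
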